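# How Many Low-rank Updates Separate Two Graphs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent model of slowly time-varying graphs requires consecutive adjacency matrices to differ by a matrix of rank at most $K$. We ask how many time steps this model needs to move between two given $N$-node graphs whose difference has rank $r\ge3$. For unconstrained symmetric matrices the answer is $\lceil r/K\rceil$. The absence of self-loops changes it. For $K\ge3$, we construct a path of nonnegative graphs with at most $\lceil (r-2)/(K-2)\rceil$ steps, and prove that this number is optimal for almost every difference when $N>3r^2$. For $K=2$, no bound in terms of $r$ exists: the worst case takes $\sqrt{2(r-2)N}+O(r+\log N)$ steps. We obtain exact counts in the first nontrivial case. In particular, the symmetrized gradient of the graph Laplacian regularizer has rank three, yet for almost every signal its shortest decomposition into rank-2 updates has $\lceil(\sqrt{8N-7}-1)/2\rceil$ terms. We also give matching bounds for approximate paths and for quantized signals.

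**Index Terms.** Time-varying graphs, low-rank matrices, zero-diagonal matrices, biclique decompositions, quadratic forms.

## I. Introduction

Graph signal processing describes pairwise similarities by an adjacency matrix, which is symmetric and nonnegative and has zero diagonal. When similarities drift, one must specify which changes count as slow. Bagheri, Cheung, Eadie and Ortega [1] propose that the change in one time step should have small rank $K$. Their motivating case is $K=2$, which allows one node to revise all of its edge weights.

This model defines a distance between graphs: the least number of rank-$K$ updates that lead from one to the other through valid adjacency matrices. Suppose that two snapshots differ by a matrix of rank $r$. *How many time steps are needed to explain the change?*

Grouping the terms of an eigendecomposition gives $\lceil r/K\rceil$ updates, but these generally create self-loops. Updating one node at a time is always valid, but can take $N-1$ steps even when $r=3$. We determine where the answer lies:

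- For $K\ge3$, $\lceil(r-2)/(K-2)\rceil$ steps always suffice. Almost every difference requires this many once $N>3r^2$ (Theorem 1).
- For $K=2$, the worst case is $\Theta(\sqrt{rN})$ throughout $3\le r\le N$. We find the leading constant for $r=o(N)$, and show that the generic count depends on the inertia of the difference (Theorem 2 and Corollary 1).
- If one additional update of relative size $\epsilon$ is allowed, the worst-case number of rank-2 steps becomes $\frac{r-2}{2}\log_2(1/\epsilon)+O(r\log r)$ (Theorem 3).
- For the regularizer's gradient at an $\ell$-bit signal, the worst-case number of rank-2 terms is $\Theta(\min\{\ell,\sqrt N\})$ (Theorem 4).

Section II reviews earlier work, and Section III formulates the problem. Section IV gives the constructions and main theorems. Section V treats finite precision, and Section VI concludes. The longer lower-bound proofs are in the appendices.

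## II. Related Work

### A. Time-Varying Graph Models

Earlier models measure a temporal change by its Frobenius norm [2] or its sparsity [3]. A change of either kind is easily divided into smaller ones, along a line segment or edge by edge. The low-rank model [1] was introduced as a prior for estimation, and the corresponding question of division is not considered there.

### B. Biclique Decompositions

A rank-2 update is a weighted complete bipartite graph, or *biclique*. Graham and Pollak [4] proved that partitioning the complete graph takes $N-1$ bicliques. The underlying bound, attributed to Witsenhausen, is the larger of the numbers of positive and negative eigenvalues. This number $h$ is exact if the two sides of each weighted term may overlap; it is the Hermitian rank of [5]. Both unweighted bicliques and overlapping weighted terms are studied for the complete graph in [6]. Rank-one decompositions that respect a sign pattern are studied in [7].

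Our terms have arbitrary real weights and disjoint sides. The general bounds that we know from earlier work are the upper bound $N-1$, the lower bound $h$, and the covering bound $\log_2\chi$, where $\chi$ is the chromatic number of the support. At fixed rank, these leave the range from $\log_2N$ to $N-1$. Theorem 2 closes this gap to an additive constant.

### C. Nonnegative Factorizations

Shitov [8] proved that the matrix with entries $(x_i-x_j)^2$ has nonnegative rank at least $2\sqrt N-2$ for generic $x$. Hence it needs at least $\sqrt N-1$ *nonnegative* bicliques. Corollary 2 raises this to $\sqrt{2N}-O(1)$, allows cancellation, and is exact when cancellation is allowed. Our lower bounds follow the parameter-counting principle of [8]–[10], with isotropic subspaces in place of polytopes. Square-root upper bounds for a related problem, the extension complexity of cyclic polygons, appear in [11].

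We borrow two devices from Ben-Tal and Nemirovski [12]: replacing a block of coordinates by its norm, and folding by reflections. Hrubeš [13] used folding to factor integer distance matrices with logarithmically many terms; see [14] for a recent symmetric version.

## III. Problem Formulation

### A. Paths of Low-rank Updates

Denote by $\mathcal H$ the real symmetric $N\times N$ matrices with zero diagonal. As in [1], $\mathcal C\subset\mathcal H$ consists of those with nonnegative entries. We call its members *graphs*.

A *$K$-step* is a matrix in $\mathcal H$ of rank at most $K$. The only 1-step is zero, since a symmetric rank-one matrix has nonzero trace. For $K\ge2$ we define two quantities:

- $d_K(W,W')$ is the least length $T$ of a path $W=W^{(0)},\dots,W^{(T)}=W'$ in $\mathcal C$ whose increments are $K$-steps.
- $s_K(P)$ is the least number of $K$-steps with sum $P\in\mathcal H$.

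**Lemma 1.** *If $W,W'\in\mathcal C$ and $P=W'-W$, then*
$$s_K(P)\le d_K(W,W')\le s_K(P)+2\lceil\log_2N\rceil .$$
*The first inequality is an equality if all off-diagonal entries of $W$ are sufficiently large in terms of $P$.*

*Proof.* The increments of a path sum to $P$, which gives the first inequality. Take a shortest decomposition of $P$, and let $\tau$ bound the absolute entries of its partial sums. If all off-diagonal entries of $W$ are at least $\tau$, the decomposition defines a path in $\mathcal C$.

In general, label the nodes by distinct binary strings of length $\lceil\log_2N\rceil$. For each bit, add weight $\tau$ between all nodes that differ in that bit. This is a 2-step. Then apply the decomposition, and finally remove the added weights one bit at a time. ∎

**Concrete Example:** The graph Laplacian regularizer of a signal $x$ is $\sum_{i<j}W_{ij}(x_i-x_j)^2$. The symmetric part of the gradient used in [1] is a multiple of the matrix
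$$G(x)_{ij}=(x_i-x_j)^2 ,$$
which has rank at most three. If $W$ has positive off-diagonal entries, a sufficiently small gradient step moves it a $d_2$-distance of exactly $s_2(G(x))$.

### B. Gram Representation

Let $P\in\mathcal H$ be nonzero, with $p$ positive and $q$ negative eigenvalues. We call $(p,q)$ its *inertia*. Since $P$ has trace zero, $p,q\ge1$. Throughout,
$$r=p+q,\qquad h=\max\{p,q\}.$$

Write $\mathbb R^{p,q}$ for $\mathbb R^r$ with the standard bilinear form $\langle\cdot,\cdot\rangle$ of this signature. A vector is *null* if $\langle z,z\rangle=0$. A subspace is *isotropic* if the form vanishes identically on it; its dimension is then at most $\min\{p,q\}$. By the spectral theorem, $P$ is the Gram matrix of null vectors $z_i=(z_i^+,z_i^-)$:
$$P_{ij}=(z_i^+)^\top z_j^+-(z_i^-)^\top z_j^-,\qquad \|z_i^+\|=\|z_i^-\| . \tag{1}$$

The null vectors form a cone $\mathcal N$ of dimension $r-1$. If $r\ge3$, the form is nonzero on every hyperplane, so hyperplanes meet $\mathcal N$ in surface measure zero. For $N\ge r\ge3$, a statement holds for *almost every $P$ of inertia $(p,q)$* if it holds for the Gram matrix of almost every tuple in $\mathcal N^N$. Almost every tuple spans $\mathbb R^{p,q}$, and so gives exactly this inertia.

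We can also embed $\mathbb R^{p,q}$ in $\mathbb R^{h,h}$ and use *hyperbolic coordinates* $z_i=(\alpha_i,\beta_i)\in\mathbb R^h\times\mathbb R^h$, in which
$$P_{ij}=\alpha_i^\top\beta_j+\beta_i^\top\alpha_j,\qquad \alpha_i^\top\beta_i=0 . \tag{2}$$
By Witt's theorem, we may choose these coordinates, depending only on $z_N$, so that $\alpha_N=0$.

Taking $h=1$ shows that the 2-steps are exactly the matrices $ab^\top+ba^\top$ in which $a$ and $b$ have disjoint supports. Consequently, $s_2(P)\le k$ if and only if there are $a_i,b_i\in\mathbb R^k$ with
$$P_{ij}=a_i^\top b_j+b_i^\top a_j,\qquad a_i\odot b_i=0 , \tag{3}$$
where $\odot$ is the entrywise product. A Gram matrix in $\mathbb R^{k,k}$ has at most $k$ eigenvalues of each sign. Together with node-by-node updating, this gives the classical bounds
$$h\le s_2(P)\le N-1. \tag{4}$$

## IV. Algorithm Development

### A. Merging Coordinates for $K\ge3$

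Choose $m$ coordinates of the same sign in (1), and let $c_i\in\mathbb R^m$ be the corresponding block of $z_i$. To *merge* these coordinates, replace each $c_i$ by the scalar $\|c_i\|$. The vectors remain null. Define
$$E_{ij}=\|c_i\|\,\|c_j\|-c_i^\top c_j . \tag{5}$$
The matrix $E$ is an $(m+1)$-step, and it is nonnegative by the Cauchy–Schwarz inequality. If $P'$ is the new Gram matrix, then $P=P'+E$ when negative coordinates are merged, and $P=P'-E$ when positive coordinates are merged.

**Theorem 1.** *Let $K\ge3$ and $3\le r\le N$.*

*(a) If $W,W'\in\mathcal C$ and $W'-W$ has rank $r$, then*
$$d_K(W,W')\le\left\lceil\frac{r-2}{K-2}\right\rceil .$$
*The path can be chosen to stay entrywise at or above $\min(W,W')$.*

*(b) For every inertia of rank $r$, almost every $P$ satisfies*
$$(K-2)\,s_K(P)\ge r-2-2\lfloor 3r^2/N\rfloor .$$
*If $N>3r^2$, equality therefore holds in (a) for every pair of graphs with such a difference.*

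*Proof.* We decompose $P=W'-W$ recursively. Let $r$ denote the current number of coordinates in (1).

1. If $3\le r\le K$, the current matrix is a $K$-step. Call it $R$ and stop.
2. If $r>K$ and some sign has at least $K-1$ coordinates, merge $K-1$ of them. This uses one $K$-step and leaves $r-(K-2)\ge3$ coordinates.
3. Otherwise, merge all positive coordinates and then all negative coordinates. This uses two $K$-steps, and $2\le\lceil(r-2)/(K-2)\rceil$ because $r>K$. The remainder is $R=0$, since $\|z_i^+\|=\|z_i^-\|$.

By induction, at most $\lceil(r-2)/(K-2)\rceil$ steps are used. Every step other than $R$ is entrywise nonnegative or entrywise nonpositive.

Apply the nonnegative steps first, then $R$, and then the nonpositive steps. The graphs before $R$ are at least $W$, and those after $R$ are at least $W'$. This proves (a). Part (b) is proved in Appendix A. ∎

### B. A Skew-Symmetric Correction for $K=2$

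For $K=2$, merging no longer removes coordinates. Instead we lift (2) to $k$ dimensions, and use a skew-symmetric matrix to make the supports in (3) disjoint. This matrix has $\binom k2$ free entries. Each node will use up only $h-1$ of them, which is the source of the square root.

Consider a sequence of subsets of $[k]=\{1,\dots,k\}$. A pair of elements of one set is *fresh* if no earlier set contains both. The sequence is *admissible* if, for each set $S$ with $|S|\ge2$, the fresh pairs in $S$ contain a spanning tree of $S$. Deleting sets, or inserting sets of size at most one, preserves admissibility.

**Lemma 2.** *Let $P$ satisfy (2). Suppose that $U\in\mathbb R^{h\times k}$ and $a_i\in\mathbb R^k$ satisfy $Ua_i=\alpha_i$ for all $i$. If the supports $S_i$ of the $a_i$ form an admissible sequence, then $s_2(P)\le k$.*

*Proof.* For a skew-symmetric $M\in\mathbb R^{k\times k}$, put
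$$b_i=U^\top\beta_i+Ma_i . \tag{6}$$
The terms containing $M$ cancel in $a_i^\top b_j+b_i^\top a_j$, so this expression equals $P_{ij}$ for every $M$. In particular, $a_i^\top b_i=0$. It remains to choose $M$ so that each $b_i$ vanishes on $S_i$.

Start with $M=0$ and process the nodes with $S_i\ne\emptyset$ in order. For node $i$, root a spanning tree of fresh pairs in $S_i$. Visit its non-root elements from the leaves upward. If $s$ has parent $t$, changing $M_{st}=-M_{ts}$ affects only entries $s$ and $t$ of $b_i$. Since $a_{i,t}\ne0$, we can choose it so that $b_{i,s}=0$.

After these changes, $b_i$ vanishes at every non-root element. It also vanishes at the root, because $a_i^\top b_i=0$.

For an earlier node $j$, the entries of $b_j$ on $S_j$ depend only on the $M_{st}$ with $s,t\in S_j$. By freshness, none of these has changed. At the end, (3) holds. ∎

**Concrete Example:** The matrix $G(x)$ is the Gram matrix of the vectors $z(x_i)$, where
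$$z(\xi)=\big((1,\xi),(\xi^2,-\xi)\big)\in\mathbb R^{2,2}. \tag{7}$$
Let $N=\binom k2$, and identify each node $i$ with a pair $\{s,t\}\subset[k]$. Let column $t$ of $U$ be $(1,t)^\top$. The two possibly nonzero entries of $a_i$, and the entry of $M$ assigned to node $i$, are
$$a_{i,s}=\frac{t-x_i}{t-s},\qquad a_{i,t}=\frac{x_i-s}{t-s},\qquad M_{st}=(s-t)x_i .$$
Then (6) gives $b_{i,s}=x_i(x_i-s)+M_{st}a_{i,t}=0$, and likewise $b_{i,t}=0$. Thus $k$ rank-2 updates produce $G(x)$ for every signal on $\binom k2$ nodes.

### C. Choosing the Supports

In general, $\alpha_i$ is a combination of $h$ columns of $U$. We therefore need long admissible sequences of $h$-element sets.

**Lemma 3.** *Let $g=h-1\ge1$ and $k\ge2g$. There is an admissible sequence of $h$-element subsets of $[k]$ of length*
$$\left\lfloor\frac1g\binom k2\right\rfloor-g+1 .$$

*Proof.* At stage $t$ we append sets whose largest element is $t$. For $t=g+1,\dots,2g$, append $[g]\cup\{t\}$. The star centered at $t$ is fresh. These stages give $g$ sets.

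In each later stage, every pair $\{s,t\}$ with $s<t$ becomes a tree edge, except for $s$ in a leftover set $Y_t$ with $|Y_t|<g$. These leftover pairs lie in no set appended so far, and we use them in the next stage. Put $Y_{2g}=\emptyset$. For $t=2g+1,\dots,k$, proceed as follows.

1. If $Y_{t-1}\ne\emptyset$, choose disjoint $A,B\subset[t-2]$ with $A\supset Y_{t-1}$, $|A|=g$ and $|B|=g-1-|Y_{t-1}|$. Append $A\cup\{t\}$, using the star at $t$. Then append $Y_{t-1}\cup B\cup\{t-1,t\}$. Its tree joins $t-1$ to $Y_{t-1}\cup\{t\}$, and joins $t$ to $B$. All these pairs are fresh.
2. Divide the elements of $[t-1]$ that have not yet shared a set with $t$ into blocks of size $g$ and a remainder $Y_t$ of size less than $g$. Append each block together with $t$, using the star at $t$.

The trees in these stages have $g$ edges each. They use every pair whose larger element exceeds $2g$, apart from $|Y_k|<g$ pairs. Since $\binom{2g}2=g(2g-1)$, there are $\lfloor\binom k2/g\rfloor-(2g-1)$ of them. Adding the first $g$ sets gives the claim. ∎

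### D. The Number of Rank-2 Updates

Define
$$F_h(k)=k+\frac1{h-1}\binom k2,\qquad \kappa(N)=\left\lceil\frac{\sqrt{8N-7}-1}2\right\rceil .$$
Equivalently, $\kappa(N)$ is the least $k\ge0$ with $N\le\binom{k+1}2+1$.

**Theorem 2.** *Fix an inertia $(p,q)$ with $h\ge2$ and $r\le N$.*

*(a) Every $P\in\mathcal H$ of this inertia satisfies $s_2(P)<\sqrt{2(h-1)N}+h$.*

*(b) For almost every $P$, the inequality $s_2(P)\le k$ implies $N\le F_h(k)+h/2$. In particular, $s_2(P)>\sqrt{2(h-1)N}-h$.*

*(c) If $k\ge2h-2$ and $N\le F_h(k)+3-h$, then almost every $P$ satisfies $s_2(P)\le k$.*

*(d) If $h=2$, then every $P$ satisfies $s_2(P)\le\kappa(N)$, with equality for almost every $P$.*

The thresholds in (b) and (c) differ by $3(h-2)/2$, while $F_h$ grows quadratically. For each fixed $h$, they therefore determine the generic value of $s_2$ exactly for a set of $N$ of density one.

*Proof.* Write $g=h-1$, and let $u_1,\dots,u_k$ denote the columns of $U$.

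(a) Put $\sigma=\sqrt{2gN}$ and $k=\lceil\sigma\rceil+g<\sigma+h$. Since $N\ge g+2$, we have $\sigma\ge g+1$. Hence $k\ge2g$ and
$$k(k-1)\ge\sigma^2+(2g-1)\sigma+g^2-g\ge2g(N+g).$$
Lemma 3 supplies an admissible sequence $S_1,\dots,S_N$ of $h$-element sets.

Choose $U$ so that any $h$ of $u_1,\dots,u_k,\alpha_i$ are independent whenever $\alpha_i\ne0$. This excludes the zeros of finitely many nonzero polynomials. Expand each $\alpha_i$ in the basis $\{u_t:t\in S_i\}$. The coefficient vector $a_i$ has support $S_i$ or is zero, so Lemma 2 applies.

(b) See Appendix B.

(c) By (4), assume $N>k+1$. Choose coordinates with $\alpha_N=0$. The kernel of $z\mapsto\alpha$ is isotropic, and $\mathbb R^{p,q}$ contains a definite subspace of dimension $h$. This map therefore takes $\mathbb R^{p,q}$ onto $\mathbb R^h$. Since hyperplanes meet $\mathcal N$ in measure zero, any $h$ of $\alpha_1,\dots,\alpha_{N-1}$ are independent for almost every tuple.

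For $t\le k$, take $u_t=\alpha_t$ and let $a_t$ be the $t$-th unit vector. Take $a_N=0$. The remaining $N-k-1$ nodes number at most $\lfloor\binom k2/g\rfloor-g+1$. Assign them the sets of Lemma 3 and conclude as in (a).

(d) Let $k=\kappa(N)$, and again take $\alpha_N=0$. If the nonzero $\alpha_i$ lie on at most $k$ lines through the origin, choose a column of $U$ on each line. All supports can then be taken to have size at most one.

Otherwise, use $k$ pairwise independent $\alpha_i$ as the columns, and give their nodes singleton supports. Apart from node $N$, at most $\binom k2$ nodes remain. Expand each in a different pair of columns. The supports of size two are distinct, so the sequence is admissible.

In both cases Lemma 2 applies. The matching lower bound is (b), because $F_2(k)+1=\binom{k+1}2+1$. ∎

**Corollary 1.** *For $3\le r\le N$, the largest value of $d_2(W,W')$ over pairs whose difference has rank $r$ is*
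$$\sqrt{2(r-2)N}+O(r+\log N).$$
*It is also $\Theta(\sqrt{rN})$. All implied constants are absolute.*

*Proof.* We have $h\le r-1$, with equality for inertia $(1,r-1)$, and every matrix in $\mathcal H$ is a difference of graphs. Apply Lemma 1 and Theorem 2(a),(b). For the uniform lower bound, average (b) with (4) to obtain $s_2(P)\ge\frac12\sqrt{2(h-1)N}$. ∎

**Corollary 2.** *For $N\ge3$, every $x\in\mathbb R^N$ satisfies $s_2(G(x))\le\kappa(N)$. Equality holds for almost every $x$.*

*Proof.* The vectors (7) span a copy of $\mathbb R^{1,2}$, so the upper bound follows from Theorem 2(d); it is trivial if $G(x)$ has rank at most two. Their multiples $\lambda z(\xi)$, with $\lambda\ne0$, parametrize the null cone of this space apart from one line. Rescaling the $z_i$ replaces $P$ by $\Delta P\Delta$ with $\Delta$ invertible and diagonal, which preserves $s_2$. The equality now follows from Theorem 2(d) and Fubini's theorem. ∎

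For the network sizes $N=22$, $107$ and $207$ used in [1], the generic counts are $6$, $15$ and $20$. A single 3-step suffices in each case.

## V. Finite Precision

### A. Approximate Paths

Suppose that one increment of the path may have arbitrary rank, provided its entries have magnitude at most $\epsilon\max_{i,j}|P_{ij}|$, where $P=W'-W$. Let $T(r,\epsilon)$ be the least number of additional 2-steps that suffices for all $N$ and all pairs of graphs whose difference has rank $r$. The whole path must still lie in $\mathcal C$.

**Theorem 3.** *For $r\ge3$ and $0<\epsilon<1$,*
$$T(r,\epsilon)=\frac{r-2}2\log_2\frac1\epsilon+O(r\log r).$$

*Proof.* The upper bound adapts the construction of [12]. Normalize $\max|P_{ij}|=1$. Among the vectors in (1), choose a basis of largest absolute determinant. By Cramer's rule, $P=CBC^\top$, where $B$ is an $r\times r$ principal submatrix and $C$ has entries in $[-1,1]$. Diagonalizing $B$ gives a representation (1) with $\|z_i^+\|^2=\|z_i^-\|^2\le r^2/2$.

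Perform $r-2$ merges with $m=2$, leaving one coordinate of each sign. Two merges with $m=1$, which are 2-steps, then make the remainder zero.

Consider one of the $r-2$ matrices (5), with $c_i\in\mathbb R^2$ and $\|c_i\|^2\le r^2/2$. For a unit vector $\nu$, reflect in $\nu^\perp$ all $c_i$ with $\nu^\top c_i<0$. This preserves norms and decreases $E$ by the nonnegative 2-step with entries
$$|\nu^\top c_i|\,|\nu^\top c_j|-(\nu^\top c_i)(\nu^\top c_j).$$
After $\ell$ such folds along successive bisectors, all $c_i$ lie in a sector of angle $2\pi2^{-\ell}$. Since $1-\cos\theta\le\theta^2/2$, the remaining entries of $E$ lie in $[0,\pi^2r^24^{-\ell}]$.

Thus $P$ is a sum of $(r-2)\ell+2$ two-steps, each of constant sign, and one matrix with entries of magnitude at most $10r^34^{-\ell}$. Order them as in Theorem 1, with this last matrix in the middle, and take $\ell=\lceil\log_4(10r^3/\epsilon)\rceil$.

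For the lower bound, put $d=r-2$ and $m=\lceil(d\epsilon)^{-1/2}\rceil$. If $m\le2$, the claimed main term is $O(r\log r)$ and there is nothing to prove. Otherwise let $W=0$, and let $W'$ be the squared-distance matrix of the grid $\{0,\dots,m-1\}^d$. Its rank is $d+2$, because $1,\xi_1,\dots,\xi_d,\|\xi\|^2$ are independent functions on the grid.

The exceptional increment has entries of magnitude at most $\epsilon d(m-1)^2<1$. Every pair of nodes must therefore be separated by the bipartition of some 2-step. Hence $2^T\ge m^d$, and $T\ge\frac d2\log_2\frac1{d\epsilon}$. ∎

### B. Quantized Signals

The square-root lower bound also holds for integer signals with moderately many bits. For $N\ge3$ and $\ell\ge1$, define
$$Q(\ell,N)=\max\{s_2(G(x)):x\in\{0,\dots,2^\ell-1\}^N\}.$$

**Theorem 4.** *We have $Q(\ell,N)=\Theta(\min\{\ell,\sqrt N\})$. Moreover, $Q(\ell,N)=\ell$ if $N>4\ell(\ell+1)^2$, and $Q(\ell,N)\sim\sqrt{2N}$ if $N\to\infty$ and $\ell/\sqrt N\to\infty$.*

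See Appendix C for a proof. The folding construction of [13], [14] is therefore optimal in the worst case once $N$ is cubic in $\ell$, even when cancellation is allowed. The covering bound gives this only for $N>2^{\ell-1}$.

## VI. Conclusion

In a large graph, avoiding self-loops generically costs two units of rank in every time step. Updates of rank $K\ge3$ produce any rank-$r$ change within $\lceil(r-2)/(K-2)\rceil$ steps, while rank-2 updates need $\Theta(\sqrt{rN})$ steps in the worst case. We have not determined whether the additive logarithmic term in Lemma 1 is necessary. Our intermediate graphs may also be dense, and the distance under an additional sparsity constraint remains open.

## Appendix A: Proof of Optimality for $K\ge3$

We use the following standard facts about semialgebraic sets [15].

- Projection preserves semialgebraicity and does not increase dimension.
- A family over a base of dimension $D$, with fibers of dimension at most $e$, has dimension at most $D+e$.
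- A semialgebraic surjection has a semialgebraic section.
- The domain of a semialgebraic map splits into finitely many $C^1$ manifolds on which the map is $C^1$. The splitting can respect any finite list of semialgebraic subsets.

In particular, a semialgebraic subset of $\mathcal N^N$ of dimension less than $N(r-1)$ has measure zero.

*Proof of Theorem 1(b).* Fix $k\ge0$ such that
$$\delta:=r-2-k(K-2)>2\lfloor3r^2/N\rfloor .$$
It suffices to show that the tuples $(z_i)\in\mathcal N^N$ whose Gram matrix is a sum of $k$ $K$-steps have measure zero.

Represent the $t$-th step by null vectors $y_{i,t}$ in a nondegenerate space $V_t$ of dimension $K$, adding zero coordinates if needed. There are finitely many choices of signatures, so we fix them. Put $y_i=(y_{i,1},\dots,y_{i,k})$, and equip $V_1\oplus\dots\oplus V_k\oplus\mathbb R^{p,q}$ with the form
$$\sum_{t}\langle y_t,y_t'\rangle-\langle z,z'\rangle .$$
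The vectors $(y_i,z_i)$ span an isotropic subspace. Extend it to a maximal isotropic subspace $\Lambda$.

*Counting the subspaces.* The ambient dimension is $n=kK+r\le3k(K-2)+r<4r$. If $m$ is the smaller index of the signature, the maximal isotropic subspaces are the graphs of linear isometries $\mathbb R^m\to\mathbb R^{n-m}$. They form a family of dimension
$$m(n-m)-\binom{m+1}2\le\frac{n^2}6<3r^2 . \tag{8}$$

*The vectors that one subspace allows.* For fixed $\Lambda$, let
$$Z_\Lambda=\{z:\ (y,z)\in\Lambda\text{ for some }y\text{ with every }y_t\text{ null}\}.$$
This is a subset of $\mathcal N$ containing all $z_i$. Write $\dim Z_\Lambda=r-1-c$. We claim that $2c\ge\delta$.

The claim is immediate if $Z_\Lambda$ has dimension zero. Otherwise choose a manifold $X\subset Z_\Lambda\setminus\{0\}$ of dimension $r-1-c$ that carries a $C^1$ choice $z\mapsto y(z)$, with each $y_t$ identically zero or nowhere zero. Fix $z\in X$. Differentiating $(y(z),z)\in\Lambda$ and using isotropy gives
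$$\langle\xi,\xi'\rangle=\sum_{t=1}^k\langle dy_t(\xi),dy_t(\xi')\rangle,\qquad \xi,\xi'\in T_zX . \tag{9}$$

The tangent space $T_zX$ has codimension $c$ in $z^\perp$, on which the form has rank $r-2$. Restriction to a hyperplane lowers the rank of a form by at most two. The left side of (9) therefore has rank at least $r-2-2c$.

If $y_t$ is nowhere zero, differentiating $\langle y_t,y_t\rangle=0$ shows that $dy_t$ takes values in $y_t^\perp$, on which the form has rank $K-2$. If $y_t$ is identically zero, its term vanishes. The right side of (9) therefore has rank at most $k(K-2)$. This proves the claim.

Since $c$ is an integer and $c\ge\delta/2>\lfloor3r^2/N\rfloor$, we have $Nc>3r^2$ for every $\Lambda$. By (8), the union of the sets $Z_\Lambda^N$ has dimension less than $N(r-1)$. ∎

## Appendix B: Proof of Optimality for $K=2$

We first put decompositions into a normal form. Suppose that (2) and (3) both hold, and put $n=k+h$. The vectors
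$$(v_i,w_i)=\big((a_i,\alpha_i),(b_i,-\beta_i)\big)$$
span an isotropic subspace of $\mathbb R^{n,n}$, written in hyperbolic coordinates. Extend it to an isotropic subspace $\Lambda$ of dimension $n$.

Choose a maximal set $I\subset[n]$ such that the coordinate functions $v_t$, $t\in I$, are independent on $\Lambda$. Suppose that $(v,w)\in\Lambda$ has $v_I=0$ and $w_{[n]\setminus I}=0$. Maximality gives $v=0$, and orthogonality to $\Lambda$ then gives $w_I=0$. Hence, after exchanging $v_t$ with $w_t$ for $t\notin I$, the subspace has the form
$$\Lambda=\{(v,w):w=\Sigma v\}. \tag{10}$$
By isotropy, $\Sigma$ is skew-symmetric.

For $t\le k$, rescaling the $t$-th coordinate pair by $(\lambda,\lambda^{-1})$ preserves (3) and does not change the $z_i$. We can therefore arrange that $\Sigma_{tn}\in\{0,1\}$ for all $t\le k$. Thus $\Lambda$ may be taken from one of at most $2^{n+k}$ families, each with
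$$D=\binom{k+h}2-k=(h-1)\Big(F_h(k)+\frac h2\Big) \tag{11}$$
free real parameters.

Return to the coordinates before the exchanges. For $J\subset[k]$, let $Z_{\Lambda,J}$ consist of all $(\alpha,\beta)$ such that $((a,\alpha),(b,-\beta))\in\Lambda$ for some $a$ supported in $J$ and some $b$ supported outside $J$. Any two such pairs $(a,b)$ are orthogonal in $\mathbb R^{k,k}$. Hence $Z_{\Lambda,J}$ is an isotropic subspace of $\mathbb R^{h,h}$. By (3), each $z_i$ lies in one of these $2^k$ subspaces.

*Proof of Theorem 2(b).* Fix the embedding $\mathbb R^{p,q}\subset\mathbb R^{h,h}$. Each $Z_{\Lambda,J}\cap\mathbb R^{p,q}$ has dimension at most $\min\{p,q\}=r-h$. There are finitely many ways to assign sets $J$ to the nodes. The tuples with $s_2(P)\le k$ therefore form a set of dimension at most $D+N(r-h)$.

This set has measure zero in $\mathcal N^N$ unless $N(h-1)\le D$. By (11), that inequality is $N\le F_h(k)+h/2$. The last assertion follows from $D<(k+h)^2/2$. ∎

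## Appendix C: Proof for Quantized Signals

We use the following theorem of Rónyai, Babai and Ganapathy [16]. A list of $m$ polynomials of degree at most $e$ in $D$ variables has at most $\binom{me+D}{D}\le(me+1)^D$ zero patterns. A zero pattern records which of the polynomials vanish at a given point.

*Proof of Theorem 4.* Corollary 2 gives $Q\le\kappa(N)$. For the known bound $Q\le\ell$, center the possible signal values at zero and replace $x$ by $|x|$. The difference $G(x)-G(|x|)$ has entries $2(|x_i||x_j|-x_ix_j)$, so it is a 2-step. The possible values remain equally spaced, and their number halves. After $\ell$ repetitions the signal is constant.

Now suppose that $k=Q(\ell,N)<\ell$. Apply Appendix B to the vectors (7), with $h=2$, $n=k+2$ and $D\le\binom n2$. Every $\ell$-bit signal takes all its values in one of the sets
$$X_\Lambda=\{\xi\in\{0,\dots,2^\ell-1\}: z(\xi)\in Z_{\Lambda,J}\text{ for some }J\}.$$
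Distinct vectors $z(\xi)$ are never orthogonal, so $|X_\Lambda|\le2^k$.

We count these sets within one family of subspaces. By (10), the condition $z(\xi)\in Z_{\Lambda,J}$ says that a system of $n$ linear equations is solvable. Its coefficient and augmented matrices are affine in the $D$ parameters. Their ranks are determined by which sums of squared $j\times j$ minors vanish, for $1\le j\le n$. Each pair $(\xi,J)$ thus contributes at most $2n$ polynomials of degree at most $2n$.

By [16], there are at most $2^{n+k}(2^{k+\ell+3}n^2)^D$ sets $X_\Lambda$ over all families. Each accounts for at most $2^{kN}$ of the $2^{\ell N}$ signals. Taking logarithms,
$$(\ell-k)N\le2n+\binom n2\big(k+\ell+3+2\log_2n\big). \tag{12}$$
Since $k\le\ell-1$ and $2\log_2n\le n+1$, the last factor is at most $3\ell+4\le7\ell$. Consequently,
$$(\ell-k)N\le4\ell(k+2)^2 .$$

This is impossible if $N>4\ell(\ell+1)^2$, so $Q=\ell$ in that range. In general, it shows that either $k\ge\ell/2$ or $(k+2)^2\ge N/8$. Since $k\ge1$, we obtain $Q=\Omega(\min\{\ell,\sqrt N\})$.

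Finally, if $N\to\infty$ and $\ell/\sqrt N\to\infty$, then $k\le\kappa(N)=o(\ell)$. Dividing (12) by $\ell$ gives $N\le(1+o(1))(k+2)^2/2$, which matches the upper bound. ∎
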